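# Conditional separable effects without pooling over time: exact minimax error in Markov models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted estimator of a conditional separable effect multiplies estimated ratios over $K$ follow-up intervals, and was proposed with models pooled over time. We determine what can be achieved with neither pooling nor an outcome model. We assume a bounded outcome, survival probabilities bounded away from zero, and weights with bounded second moment. The survivors' covariates in each arm form a finite-state Markov chain, whose unknown time-specific transition probabilities are bounded away from zero. With $n$ individuals per arm, the root-$n$ rate is attainable if and only if $K=O(n)$, and uniform consistency if and only if $K\le n^{1+o(1)}$. For $K=n^\beta$ with $\beta>1$, the limiting minimax absolute error is a step function of $\beta$, with jumps at $2,3/2,4/3,\dots$. We find the exact height of every step. The lower bounds persist under full isolation, and the upper bounds are attained by truncating an expansion of the weights. The ordinary weighted estimator, with a correct unpooled model, can already be inconsistent at $K=3n\log n$, where the minimax error is $n^{-1/2+o(1)}$.

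## 1. Introduction

Consider a trial of two cancer treatments in which patients record a symptom every day, and quality of life is assessed in those alive at the end. Survivors in the two arms may have different symptom histories, because treatment affects symptoms or because it affects who survives. A comparison of their outcomes mixes these differences with the effect of interest.

Stensrud et al. [1], building on Robins and Richardson [2], addressed this problem with the *conditional separable effects*. Their identification formula standardizes the outcomes of survivors in one arm to the covariate histories of survivors in the other. Their estimators need a correct model either for the outcome given the whole history or for a weight that is a product over follow-up intervals. For the factors of this product they suggest models pooled over time.

Pooling is a substantive restriction. A treatment may raise the probability of a symptom on some days and lower it on others. Short intervals make the temporal ordering in [1] easier to justify, but each additional interval adds parameters to an unpooled model. We ask how far weighting can be taken when every interval has its own parameters and the outcome regression is unrestricted.

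The answer is not given by counting parameters. Any fixed accuracy can be reached with a number of patients that is sublinear in $K$. As the required accuracy increases, this number jumps through the orders $K^{1/2},K^{2/3},K^{3/4},\dots$, at accuracies that we determine exactly.

Section 2 places the results in context and Section 3 gives the model. Section 4 shows that ordinary weighting breaks down. Section 5 states the minimax results, Section 6 describes the estimators, and Section 7 discusses limitations. Proofs are in the appendices.

## 2. Contribution of this work

Later work on conditional separable effects has allowed unmeasured confounding [3] and introduced estimands for the full population [4]. We keep the original estimand and study its statistical limits as follow-up is refined.

Without any model, adjusting for a discrete covariate is possible only when its number of levels is $o(n\log n)$ [5], a bound that is attainable [6]. For binary histories this allows about $\log_2 n$ intervals. The closest result with a structured covariate law and an arbitrary bounded outcome is that of Adil and Błasiok [7]. For a shift between two isotropic Gaussian laws in dimension $K$, they reach accuracy $\delta$ with $O(K/\delta^2)$ observations by estimating both laws.

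For Markov laws we go below this linear dependence on $K$, and prove matching lower bounds with exact limiting constants. The estimators remain consistent in a range where the weights cannot be learned. To our knowledge these results are new even for independent binary covariates.

## 3. Observed data

Consider a randomized trial with $n$ individuals in each arm $A\in\{0,1\}$ and no loss to follow-up. We observe $(A,D_1,L_1,\dots,D_K,L_K,D_{K+1},Y)$. Here $D_k$ indicates death by interval $k$, the covariate $L_k\in\{1,\dots,d\}$ is recorded while the individual is alive, and $Y$ is defined when $D_{K+1}=0$. Overbars denote histories, and $L_0$ is a constant.

Let $A_Y$ and $A_D$ be the modified treatments of [1]. Under *$A_Y$ partial isolation*, $A_Y$ has no effect on death. Under *full isolation*, in addition, $A_D$ affects $Y$ only through death. The conditional separable effect at $a_D=0$ is
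$$\tau=\mathbb E\big(Y^{a_Y=1,a_D=0}-Y^{a_Y=0,a_D=0}\mid D^{a_D=0}_{K+1}=0\big).$$
The case $a_D=1$ follows by relabelling.

Write $P$ and $Q$ for the laws of survivors in arms 1 and 0, and let $W=Q(\bar L_K)/P(\bar L_K)$. Up to a constant factor, $W$ is the weight of [1]. Under the identifiability conditions of [1, Section 8],
$$\tau=\nu-\mathbb E_Q(Y),\qquad \nu=\mathbb E_P(WY).\tag{1}$$
We take (1) as the target of estimation.

Fix $d\ge2$, $0<\kappa\le1/(4d)$, $0<s\le1/2$ and $\rho>0$. The model $\mathcal P_K$ consists of all laws of the trial that satisfy the following conditions.

1. **Bounded outcome:** $0\le Y\le1$.
2. **Survival:** $\Pr(D_{K+1}=0\mid A=a)\ge s$ for $a=0,1$.
3. **Unpooled Markov model:** under $P$ and $Q$, the covariates are Markov chains with transition probabilities $p_k(l'\mid l)\ge\kappa$ and $q_k(l'\mid l)\ge\kappa$.
4. **Overlap:** $\mathbb E_P(W^2)\le e^{\rho^2}$.

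The Markov property holds, for example, if the hazard of death and the covariate transitions depend on the past only through the arm and the latest covariate. The survivors' density is then a product of factors involving adjacent times. The outcome may depend on the history in any way.

The minimax error is
$$\mathcal R_{n,K}=\inf_{\hat\tau}\ \sup_{\mathcal P_K}\ \mathbb E|\hat\tau-\tau|,$$
where $\hat\tau$ may use all records, including those of individuals who die. Unless stated otherwise, limits are taken as $n\to\infty$ with $K=K_n$. Positive constants $c,C$ depend only on $(d,\kappa,s,\rho)$ and may change between occurrences.

## 4. Challenges in weighting without pooling

If $W$ were known, condition 4 would give root-$n$ estimation for every $K$. The difficulty therefore comes from estimating $W$, as in the examples of Robins and Ritov [8].

The weighted estimator $\hat\nu_{ipw}$ of [1] averages $Y$ over survivors in arm 1, with normalized maximum likelihood weights. It can fail even when no adjustment is needed.

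**Proposition 1.** *Suppose nobody dies, the covariates are independent fair binary variables in both arms, and $Y$ is an independent fair binary variable. Compute $\hat\nu_{ipw}$ under the correct model with independent covariates and one probability for each arm and interval. If $n\log n\le K\le n^2$, then*
$$\mathbb E(\hat\nu_{ipw}-\nu)^2\ge\frac14\left\{1-\sqrt{\frac{2n\log n}{K}}\right\}-o(1).$$

Each interval adds noise of variance about $1/n$ to the log weights, until a few individuals carry much of the total weight. Similar collapse is known in high-dimensional importance sampling [9].

## 5. The minimax error

For a standard normal $Z$ and an integer $J\ge0$, define
$$\mathcal E_J(\rho)=\min_{\deg p\le J}\ \mathbb E\big|e^{\rho Z-\rho^2/2}-p(Z)\big|,\tag{2}$$
where $p$ ranges over real polynomials.

**Theorem 1.** *Fix $J\ge0$. In the model $\mathcal P_K$:*

*(a) If $n/K^{J/(J+1)}\to\infty$ and $\log K=O(\log n)$, then $\limsup\mathcal R_{n,K}\le\mathcal E_J(\rho)/2$.*

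*(b) If $n/K^{(J+1)/(J+2)}\to0$, then $\liminf\mathcal R_{n,K}\ge\mathcal E_J(\rho)/2$.*

*In particular, if $K\asymp n^\beta$ with $1+\frac1{J+1}<\beta<1+\frac1J$, where $1/0=\infty$, then*
$$\mathcal R_{n,K}\longrightarrow\tfrac12\,\mathcal E_J(\rho).$$

The constants $\mathcal E_J(\rho)$ are positive and tend to zero. They also decrease strictly. Indeed, the sign of an optimal residual in (2) is orthogonal to all polynomials of degree at most $J$, so it changes at least $J+1$ times. By Rolle's theorem, this is impossible if $\deg p<J$.

**Corollary 1.** *Fix $J\ge1$ and $\delta$ with $\mathcal E_J(\rho)<2\delta<\mathcal E_{J-1}(\rho)$. As $K\to\infty$, the smallest $n$ with $\mathcal R_{n,K}\le\delta$ is of order $K^{J/(J+1)}$.*

This follows because $\mathcal R_{n,K}$ is nonincreasing in $n$. Along any subsequence, a larger order would contradict part (a), and a smaller order would contradict part (b) applied with $J-1$.

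The next theorem covers the range in which the error vanishes.

**Theorem 2.** *Let $t=\log n/\log\max(K/n,\log n)$. In the model $\mathcal P_K$:*

*(a) $\mathcal R_{n,K}=O(n^{-1/2})$ if and only if $K=O(n)$.*

*(b) $\mathcal R_{n,K}\to0$ if and only if $t\to\infty$, that is, $K\le n^{1+o(1)}$. In that case*
$$\log(1/\mathcal R_{n,K})=\{\tfrac12+o(1)\}\,t\log t.$$

For example, $K\asymp n(\log n)^a$ with $a\ge1$ gives $\mathcal R_{n,K}=n^{-1/(2a)+o(1)}$. Thus a nearly parametric rate is available at $K=3n\log n$, where Proposition 1 shows that ordinary weighting can be inconsistent.

### 5.1 The role of the isolation conditions

Both theorems remain true if $\mathcal P_K$ is restricted to trials that satisfy all the identifiability conditions of [1] and either of the following:

* Nobody dies, and $A_D$ acts on the covariates.
* Full isolation holds, and the covariates are unaffected by treatment.

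In the second case, selection by death is the only reason that $P$ and $Q$ differ. The examples in Appendix B achieve this with a logistic model for death given the covariate history.

### 5.2 Example: the first three steps

Suppose that $h(z)=\operatorname{sign}\prod_{i=1}^{J+1}(z-z_i)$, with distinct $z_i$, is orthogonal under the normal law to polynomials of degree at most $J$. Interpolating the exponential in (2) at the $z_i$ leaves a residual with sign $h$. That interpolant is therefore optimal, and $\mathcal E_J(\rho)=\mathbb E\,h(Z+\rho)$. Writing $\Phi$ for the normal distribution function, we obtain:

| $K\asymp n^\beta$ | $J$ | Points $z_i$ | Limiting error when $\rho=1$ |
|---|---|---|---|
| $\beta>2$ | 0 | $0$ | 0.34 |
| $3/2<\beta<2$ | 1 | $\pm\Phi^{-1}(3/4)$ | 0.17 |
| $4/3<\beta<3/2$ | 2 | $0,\ \pm\sqrt{2\log2}$ | 0.07 |

### 5.3 Related works on functional estimation

Exponents of the form $1-1/j$ appear in Kong and Valiant's [10] polynomial estimators of the explained variance in linear regression. Estimating the terms of an expansion separately is also the idea behind higher order influence functions [11]. The duality between polynomial approximation and moment matching was used by Lepski et al. [12], and by Cai and Low [13] to obtain an exact constant.

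Our lower bound hides a function with vanishing low-order moments in a random direction, as in [14, 15]. Here the second trial arm supplies partial information about that direction, and the amount of this information determines where the jumps occur.

## 6. Estimation

Let $m=\lfloor sn/6\rfloor$. Divide the first $3m$ survivors of each arm equally into pilot, training and evaluation samples. There are enough survivors except with probability $Ce^{-cn}$; on that exceptional event we report zero. We estimate $\mathbb E_Q(Y)$ by a sample mean and clip all estimates of $\nu$ to $[0,1]$.

### 6.1 Truncated weighted estimator

Let $\xi_k=q_k(L_k\mid L_{k-1})/p_k(L_k\mid L_{k-1})-1$. Then
$$W=\prod_{k=1}^K(1+\xi_k)=\sum_{j=0}^KS_j(\xi),\qquad S_j(\xi)=\sum_{k_1<\dots<k_j}\xi_{k_1}\cdots\xi_{k_j},$$
with $S_0=1$ and $S_j=0$ for $j>K$.

In the training sample of arm 1, let $N_k(l)$ count individuals with $L_{k-1}=l$, and let $N_k(l,l')$ count those who also have $L_k=l'$. Define $M_k(l)$ and $M_k(l,l')$ likewise in arm 0. With $0/0=0$, set
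$$\hat\xi_k(l,l')=\frac{M_k(l,l')}{M_k(l)}\cdot\frac{N_k(l)+1}{N_k(l,l')+1}-1.\tag{3}$$
The added ones make the bias exponentially small. A bias of order $1/n$ would accumulate over the $K$ intervals.

Let $\mathbb P_m$ denote the average over the evaluation sample of arm 1. For Theorem 2(b) we use
$$\hat\nu_J=\mathbb P_m\Big\{Y\sum_{j=0}^JS_j(\hat\xi)\Big\},\qquad J=\lfloor t\rfloor.\tag{4}$$
For Theorem 2(a) we take $J=K$. Since $S_j(\hat\xi)$ is the coefficient of $z^j$ in $\prod_k(1+z\hat\xi_k)$, computing (4) takes $O(nK(J+1))$ operations.

### 6.2 An estimator attaining the exact constant

Let $\check p_k,\check q_k$ be the empirical transition probabilities in the pilot sample. Intervals with a visible difference between arms receive their full weight:
$$B=\{k:\|\check q_k-\check p_k\|_\infty>n^{-1/8}\},\qquad \check W_B=\prod_{k\in B}\frac{\check q_k(L_k\mid L_{k-1})}{\check p_k(L_k\mid L_{k-1})}.$$
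If a pilot probability is zero or undefined, we report zero.

Write a minimizer of (2) as $\sum_{j\le J}a_j\rho^jH_j/j!$, where the Hermite polynomials are defined by $e^{zx-z^2/2}=\sum_jz^jH_j(x)/j!$. Put $\omega=\max(1,K/n)$ and $b=(n/\omega^J)^{1/4}$. The estimator for Theorem 1(a) is
$$\hat\nu_J^*=\tfrac12+\mathbb P_m\Big\{(Y-\tfrac12)\min(\check W_B,b)\sum_{j=0}^Ja_j\,S_j(\hat\xi_k:k\notin B)\Big\}.\tag{5}$$

## 7. Discussion

Under conditions 1–4, neither pooling nor an outcome model is needed for the root-$n$ rate as long as $K=O(n)$. When $K$ is polynomially larger than $n$, no estimator is uniformly consistent, even though the effect is identified and the weights have bounded variance. Full isolation does not change this.

The lower bound on transition probabilities suits fluctuating covariates, such as daily symptoms. It excludes absorbing covariates, such as the progression indicator analysed in [1]. The estimator (5) uses $\rho$ and is tuned to the worst case. We have not treated censoring, and we have not found the limiting error exactly at the jumps $K\asymp n^{1+1/J}$.

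## Appendix A. Proof of the upper bounds

### A.1 Consequences of overlap

Under $P$, the $\xi_k$ are martingale differences with $|\xi_k|\le1/\kappa$. Define
$$\chi_k(l)=\mathbb E_P(\xi_k^2\mid L_{k-1}=l),\qquad v_k=\max_l\chi_k(l),\qquad V=\sum_kv_k.$$
Note that $\|q_k-p_k\|_\infty^2\le v_k$ and $1+v_k\le1/\kappa$.

Let $P^*$ be the Markov chain with transition probabilities $q_k^2/\{p_k(1+\chi_k)\}$. These are at least $\kappa^3$, and
$$\frac{dP^*}{dP}\le W^2,\qquad \mathbb E_{P^*}\prod_k\{1+\chi_k(L_{k-1})\}=\mathbb E_PW^2\le e^{\rho^2}.\tag{6}$$
Jensen's inequality gives $\rho^2\ge\kappa^3\sum_k\log(1+v_k)\ge\kappa^4V$. Hence $V\le C$.

For a set $I$ of intervals, put $W_I=\prod_{k\in I}(1+\xi_k)$. Successive conditioning gives, for complex $z$,
$$\mathbb E_PW_I^4\le\prod_k(1+Cv_k)\le C,\qquad \mathbb E_P\Big|\prod_{k\in I}(1+z\xi_k)\Big|^2\le e^{V|z|^2}.$$
Parseval's identity on the circle $|z|^2=j$ then yields
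$$\mathbb E_P\,S_j(\xi_k:k\in I)^2\le(C/j)^j.\tag{7}$$
Expressions of this form are read as 1 when $j=0$.

### A.2 The estimated ratios

Let $\mathcal F_k$ be generated by the training covariates through interval $k$.

**Lemma 1.** *There are $\mathcal F_k$-measurable functions $\tilde\xi_k=\xi_k+\delta_k$ that equal $\hat\xi_k$ for all $k$, except with probability $CKe^{-cm}$. With $\bar\delta_k(l)=\sum_{l'}p_k(l'\mid l)\delta_k(l,l')$, they satisfy*
$$\mathbb E\{\delta_k(l,l')\mid\mathcal F_{k-1}\}=0,\qquad \mathbb E\{\delta_k(l,l')^2\mid\mathcal F_{k-1}\}\le\frac Cm,$$
$$\mathbb E\{\bar\delta_k(l)^2\mid\mathcal F_{k-1}\}\le C\Big(\frac{v_k}m+\frac1{m^2}\Big).$$

*Proof.* Fix $k,l$, condition on $\mathcal F_{k-1}$, and write $N=N_k(l)$ and $M=M_k(l)$. If $\min(N,M)<\kappa m/2$, put $\tilde\xi_k(l,\cdot)=\xi_k(l,\cdot)$. This case has probability at most $Ce^{-cm}$.

Otherwise, suppressing $l'$, let $\hat q=M_k(l,l')/M$ and $\hat p=\{N_k(l,l')+1\}/(N+1)$. The two counts are independent binomials, and $\mathbb E(1/\hat p)=\{1-(1-p)^{N+1}\}/p$. Therefore
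$$\tilde\xi_k(l,l')=\hat q\Big[\frac1{\hat p}+\frac{1-p}{p}\,\mathbf 1\{N_k(l,l')=0\}\Big]-1$$
is exactly unbiased.

Except with probability $Ce^{-cm}$, every $N_k(l,l')$ is positive and every $\hat p$ is at least $\kappa/2$. Since $|\delta_k|\le Cm$, the exceptional event contributes $O(m^{-2})$ to the second moments. Outside it, $\tilde\xi_k=\hat\xi_k$,
$$|\delta_k|\le C(|\hat q-q|+|\hat p-p|),\qquad \bar\delta_k(l)=\sum_{l'}\frac{(\hat q-\hat p)(p-\hat p)}{\hat p}-\frac{d-1}{N+1}.$$
The identity uses $\sum\hat q=1$ and $\sum\hat p=(N+d)/(N+1)$. Finally, $|\hat q-\hat p|\le\sqrt{v_k}+|\hat q-q|+|\hat p-p|$, and both $\hat q-q$ and $\hat p-p$ have fourth moments $O(m^{-2})$. The moment bounds follow, and a union bound gives the coupling probability. ∎

### A.3 The cost of each order

**Lemma 2.** *Fix a set $I$ of intervals and a function $F(\bar L_K,Y)$ with $|F|\le1$. For all $j\ge0$,*
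$$\mathbb E\Big[\mathbb P_m\{F\,S_j(\tilde\xi_k:k\in I)\}-\mathbb E_P\{F\,S_j(\xi_k:k\in I)\}\Big]^2\le\frac Cn\Big(\frac{C\omega}j\Big)^j.$$

*Proof.* Set $\xi_k=\tilde\xi_k=0$ for $k\notin I$. Below, $\mathbb E_P$ integrates over a new record with the training data held fixed. For complex $z$, define
$$\Pi_k=\prod_{i\le k}(1+z\tilde\xi_i),\qquad G_k=\mathbb E_P\Big\{F\prod_{i>k}(1+z\xi_i)\,\Big|\,\bar L_k\Big\}.$$
We will show that
$$\mathbb E\,|\mathbb P_m(F\Pi_K)-G_0|^2\le\frac Cn\,e^{C\omega|z|^2}.\tag{8}$$
The error in the lemma is the coefficient of $z^j$ in $\mathbb P_m(F\Pi_K)-G_0$. Parseval's identity on $|z|^2=j/\omega$ therefore deduces the lemma from (8).

*Forward bound.* Given $\mathcal F_{k-1}$ and $\bar L_{k-1}$, the variable $\tilde\xi_k(L_{k-1},L_k)$ has mean zero and variance at most $v_k+C/m$. Hence
$$\mathbb E\,\mathbb E_P|\Pi_k|^2\le e^{(V+CK/m)|z|^2}\le e^{C\omega|z|^2}.\tag{9}$$
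It follows that the evaluation error $\mathbb P_m(F\Pi_K)-\mathbb E_P(F\Pi_K)$ satisfies the bound in (8).

*Backward bound.* Write $G_k=\bar G_k+\Delta_k$, where $\bar G_k=\mathbb E_P(G_k\mid\bar L_{k-1})$. Put $x_k=\mathbb E_P|G_k|^2$ and $y_k=\mathbb E_P|\Delta_k|^2$, so that $\mathbb E_P|\bar G_k|^2=x_k-y_k$. Since
$$G_{k-1}=\bar G_k+z\,\mathbb E_P(\xi_k\Delta_k\mid\bar L_{k-1}),$$
the Cauchy–Schwarz inequality gives
$$x_{k-1}\le\big(\sqrt{x_k-y_k}+|z|\sqrt{v_ky_k}\big)^2\le(1+2|z|^2v_k)(x_k-y_k/2).$$
With $\pi_k=\prod_{i\le k}(1+2|z|^2v_i)$, this reads $\pi_{k-1}x_{k-1}+\pi_ky_k/2\le\pi_kx_k$. Summing and using $x_K\le1$ gives
$$\max_kx_k\le e^{2V|z|^2},\qquad \sum_ky_k\le2e^{2V|z|^2}.\tag{10}$$

*Training error.* Telescoping the product gives
$$\mathbb E_P(F\Pi_K)-G_0=z\sum_k\mathbb E_P(\Pi_{k-1}\delta_kG_k).$$
By Lemma 1 the summands are martingale differences for $(\mathcal F_k)$, so they are orthogonal. The $k$th summand equals
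$$\mathbb E_P(\Pi_{k-1}\bar\delta_k\bar G_k)+\mathbb E_P(\Pi_{k-1}\delta_k\Delta_k).$$
By Cauchy–Schwarz, Lemma 1 and (9), its mean squared modulus is at most
$$Ce^{C\omega|z|^2}\Big\{\Big(\frac{v_k}m+\frac1{m^2}\Big)x_k+\frac{y_k}m\Big\}.$$
Using (10), the training error has mean squared modulus at most $Cn^{-1}\omega|z|^2e^{C\omega|z|^2}$. Absorbing $\omega|z|^2$ into the exponential proves (8). ∎

### A.4 Upper bounds in Theorem 2

In all our upper bounds $K$ is at most polynomial in $n$. Because the estimators are clipped, replacing $\hat\xi$ by $\tilde\xi$ changes their risk by an exponentially small amount. Lemma 2 and (7) give
$$\mathcal R_{n,K}\le\frac C{\sqrt n}\sum_{j=0}^J\Big(\frac{C\omega}j\Big)^{j/2}+\sum_{J<j\le K}\Big(\frac Cj\Big)^{j/2}.\tag{11}$$
If $K=O(n)$, take $J=K$. The first sum is bounded and the second is empty.

If $t\to\infty$, take $J=\lfloor t\rfloor$ and replace $\omega$ by $\omega_*=\max(K/n,\log n)$. Then $\omega_*^t=n$ and $t\le\omega_*$. For $C\ge e$, the function $j\mapsto(C\omega_*/j)^j$ increases on $[0,t]$. Thus (11) is at most $C(t+1)(C/t)^{t/2}$ for large $n$, as required. ∎

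### A.5 Proof of Theorem 1(a)

*The pilot sample.* By Hoeffding's inequality, all pilot transition probabilities are within $n^{-1/3}$ of the truth, except with probability $CK\exp(-cn^{1/3})=o(1)$. Condition on such a pilot sample.

For large $n$, each $k\in B$ has $v_k\ge n^{-1/4}/4$, so $|B|\le Cn^{1/4}$. Consequently $\check W_B/W_B=1+O(n^{-1/12})$ uniformly over histories. Each $k\notin B$ has $|\xi_k|\le Cn^{-1/8}$.

*Reduction to approximation error.* The assumptions give $b\to\infty$. By Lemma 2, the stochastic error of (5) is $O(b\sqrt{\omega^J/n})=O(1/b)$. The fourth moment bound on $W_B$ gives $\min(\check W_B,b)-W_B\to0$ in $L^2(P)$. By (7), the polynomial
$$T=\sum_{j\le J}a_jS_j(\xi_k:k\notin B)$$
is bounded in $L^2(P)$. Since $\nu-\frac12=\mathbb E_P\{(Y-\frac12)W_BW_{B^c}\}$ and $|Y-\frac12|\le\frac12$, the conditional risk is at most
$$\tfrac12\,\mathbb E_{P^B}|W_{B^c}-T|+o(1).\tag{12}$$
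Here $dP^B=W_B\,dP$. This is the chain that uses $q_k$ for $k\in B$ and $p_k$ otherwise.

*The limiting variance.* Take any sequence of laws and pilot samples as above, and let $U=\sum_{k\notin B}\chi_k(L_{k-1})$. It suffices to consider subsequences along which $\mathbb E_PU\to\sigma^2$ for some $\sigma\ge0$.

Each transition contracts the oscillation of a function by a factor of at most $1-\kappa$. Therefore
$$\operatorname{Var}_PU\le\sum_{i,k\notin B}(1-\kappa)^{|i-k|}v_iv_k\le\frac2\kappa\sum_{k\notin B}v_k^2\to0.$$
The densities of $P^B$ and $P^*$ are bounded in $L^2(P)$, so $U\to\sigma^2$ in probability under both laws. Dropping the factors with $k\in B$ from (6) now gives $e^{\sigma^2}\le e^{\rho^2}$.

*The Gaussian limit.* Under $P^B$, the $\xi_k$ with $k\notin B$ are martingale differences. They tend to zero uniformly, and their conditional variances sum to $U$. The martingale central limit theorem [16, Corollary 3.1] gives $\sum_{k\notin B}\xi_k\Rightarrow\sigma Z$.

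The variance of $\sum_{k\notin B}\xi_k^2-U$ is at most $CVn^{-1/4}$. Hence $\sum_{k\notin B}\xi_k^2\to\sigma^2$ and $\sum_{k\notin B}|\xi_k|^3\to0$ in probability. Expanding the logarithm shows that
$$\prod_{k\notin B}(1+z\xi_k)\Rightarrow e^{z\sigma Z-z^2\sigma^2/2},$$
in the topology of uniform convergence on compact sets of complex $z$. The value at $z=1$ and the first $J+1$ Taylor coefficients thus converge jointly. They are bounded in $L^2(P^B)$ by the argument for (7). The expectation in (12) therefore tends to
$$\mathbb E\Big|e^{\sigma Z-\sigma^2/2}-\sum_{j\le J}a_j\sigma^jH_j(Z)/j!\Big|.\tag{13}$$

Write $\rho Z'=\sigma Z+\sqrt{\rho^2-\sigma^2}\,Z''$, with $Z''$ an independent standard normal. The expression inside the absolute value in (13) is the conditional expectation, given $Z$, of the same expression with $(\rho,Z')$ in place of $(\sigma,Z)$. By Jensen's inequality, (13) is at most $\mathcal E_J(\rho)$. ∎

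## Appendix B. Proof of the lower bounds

### B.1 A family of trials

Split the $d$ states into two nonempty groups, and let $X_k\in\{-1,1\}$ record the group of $L_k$. Given $X=(X_1,\dots,X_K)$, states are drawn independently and uniformly within groups, so they carry no further information.

Let $K\ge4\rho^2$ and $\gamma=\rho/\sqrt K$. Under $P$, let $X$ be uniform. For $u\in\{-1,1\}^K$, let $Q_u$ have independent coordinates with means $\gamma u_k$. Then $W=\prod_k(1+\gamma u_kX_k)$, and conditions 3 and 4 hold.

Given $h:\{-1,1\}^K\to[-1,1]$ and $0<\varepsilon\le1$, generate the outcome of a survivor as follows. If $A_Y=0$, set $Y=1/2$. If $A_Y=1$, let $Y$ be binary with mean $\{1\pm\varepsilon h(uX)\}/2$, where $uX$ is the coordinatewise product. The effect is
$$\tau=\pm\frac\varepsilon2\,\mathbb E_{Q_u}h(uX),\tag{14}$$
which does not depend on $u$.

The trial can be completed in either of two ways.

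* Nobody dies, and $X$ has law $P$ when $A_D=1$ and law $Q_u$ when $A_D=0$.
* $X$ has law $(P+Q_u)/2$ regardless of treatment, and deaths occur only in the last interval. The survival probability is $1/(1+W)$ when $A_D=1$ and $W/(1+W)$ when $A_D=0$.

Use independent errors for these mechanisms, and set $A_Y=A_D=A$ in the observed trial. Both constructions satisfy the identifiability conditions of [1], because $A_Y$ enters only the mechanism for $Y$, while $A_D$ does not enter it.

The second construction satisfies full isolation, and its survival model is logistic because $\log W$ is affine in $X$. Each arm has survival probability $1/2$. Survivors and decedents have covariate laws $P$ and $Q_u$ in arm 1, and $Q_u$ and $P$ in arm 0.

Either trial can be simulated from $n$ draws of $(X,Y)$ under $P$ and $2n$ independent draws of $X$ under $Q_u$. It suffices to prove lower bounds for these data.

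### B.2 Indistinguishable effects

For uniform $X$, define
$$\mathcal E_{J,K}(\sigma)=\min_{\deg p\le J}\mathbb E\Big|\prod_k\Big(1+\frac{\sigma X_k}{\sqrt K}\Big)-p\Big(\frac{\sum_kX_k}{\sqrt K}\Big)\Big|.$$

**Lemma 3.** *Fix $0<\lambda<1$. For $n\ge3$, $K\ge4\rho^2$, $0\le J<K$ and $0<\varepsilon\le1$,*
$$\mathcal R_{n,K}\ge\frac\varepsilon2\,\mathcal E_{J,K}(\lambda\rho)\,(1-C_\lambda\sqrt\zeta),$$
*where $C_\lambda$ depends only on $\lambda$ and, with $C_0=12e\rho^2$,*
$$\zeta=n\varepsilon^2\Big\{\Big(\frac{C_0n}K\Big)^{J+1}+\frac{\log n}K+\frac{\mathbf 1(J=0)}{\sqrt K}+\frac1{n^2}\Big\}.$$

*Proof.* *Choice of $h$.* By linear programming duality, there is a function $g$ of $\sum_kX_k$ with $|g|\le1$ that is orthogonal to all polynomials of degree at most $J$ in this sum and satisfies
$$\mathbb E\Big\{g(X)\prod_k(1+\lambda\gamma X_k)\Big\}=\mathcal E_{J,K}(\lambda\rho).$$
Let $h(x)=\mathbb E\,g(x\theta)$, where $\theta$ consists of independent signs with mean $\lambda$. Then $|h|\le1$, and (14) equals $\pm\varepsilon\mathcal E_{J,K}(\lambda\rho)/2$.

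On the cube, $S_j(X)$ is a polynomial of degree $j$ in $\sum_kX_k$. The orthogonal expansion of $g$ is therefore $g=\sum_{j>J}g_jS_j/\binom Kj^{1/2}$, with $\sum g_j^2\le1$. Hence, for a sign vector $w$,
$$\Gamma(w):=\mathbb E\{h(X)h(wX)\}=\sum_{j>J}g_j^2\,\lambda^{2j}\,\frac{S_j(w)}{\binom Kj}.\tag{15}$$

*Information from the second arm.* Give $u$ the uniform prior, and let $\mathbb M_\pm$ be the resulting laws of the data. Let $\mathbb M_0$ be the law obtained with $\varepsilon=0$. Draw $u,u'$ independently from the posterior given the $2n$ draws from $Q_u$, and set $w=uu'$. Expanding the squared likelihood ratio gives
$$1+\chi^2(\mathbb M_\pm\,\|\,\mathbb M_0)=\mathbb E\{1+\varepsilon^2\Gamma(w)\}^n.\tag{16}$$

Unconditionally, the $w_k$ are independent and identically distributed. Their mean $\eta$ is the expected squared posterior mean of $u_k$. By Pinsker's inequality, $\eta/2$ is at most the mutual information between $u_k$ and its $2n$ observations. This information is at most $2n\gamma^2$, since each observation has Kullback–Leibler divergence at most $\gamma^2$ from a fair sign. Thus
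$$0\le\eta\le4\rho^2n/K.$$
Put $\bar w=K^{-1}\sum_kw_k$ and $\Xi=\sqrt K(\bar w-\eta)$. By Hoeffding's lemma, $\Xi$ is sub-Gaussian with variance proxy 1. Therefore $\mathbb Ee^{x\Xi^2}\le(1-2x)^{-1/2}$ for $0\le x<1/2$.

*Bounding (15).* For $|z|=r$ we have $|1+zw_k|^2\le\exp(2w_k\operatorname{Re}z+r^2)$. Cauchy's estimate gives
$$|S_j(w)|\le r^{-j}\exp(rK|\bar w|+Kr^2/2).$$
Take $r=j/(K|\bar w|+\sqrt{jK})$, so that the exponent is at most $j$. Since $\binom Kj\ge(K/j)^j$,
$$\frac{|S_j(w)|}{\binom Kj}\le\min\big\{1,\ e(|\bar w|+\sqrt{j/K})\big\}^j.$$

Let $j_0=\lceil\log n/\log(1/\lambda)\rceil$. We bound the absolute value of the multiplier of $g_j^2$ in (15), for $j>J$, in three cases.

* If $j>j_0$, it is at most $\lambda^{2j}\le n^{-2}$.
* If $2\le j\le j_0$, it is at most $(3e\eta)^{J+1}+9e^2(\Xi^2+j_0)/K$. To see this, bound $\eta+|\Xi|/\sqrt K+\sqrt{j_0/K}$ by three times its largest term.
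* If $j=1$, which requires $J=0$, it is at most $\eta+|\Xi|/\sqrt K$.

Together these give $n\varepsilon^2|\Gamma(w)|\le C_\lambda\zeta(1+\Xi^2)$. By (16), $\chi^2(\mathbb M_\pm\|\mathbb M_0)\le C_\lambda\zeta$ when $\zeta$ is sufficiently small. After enlarging $C_\lambda$, the total variation distance between $\mathbb M_+$ and $\mathbb M_-$ is at most $C_\lambda\sqrt\zeta$ for every $\zeta$.

For two equally likely hypotheses with effects $\pm\tau_0$, the Bayes absolute error is at least $\tau_0$ times one minus their total variation distance. This proves the lemma. ∎

### B.3 The approximation error on the cube

**Lemma 4.** *Fix $\sigma>0$. For fixed $J$, $\liminf_{K\to\infty}\mathcal E_{J,K}(\sigma)\ge\mathcal E_J(\sigma)$. Moreover, there is $c_\sigma>0$ such that, for all $0\le J<K$,*
$$\mathcal E_{J,K}(\sigma)\ge\{c_\sigma/(J+1)\}^{(J+1)/2}.$$

*Proof.* The normalized sum and the product in the definition of $\mathcal E_{J,K}$ converge jointly in law to $Z$ and $e^{\sigma Z-\sigma^2/2}$. Minimizing polynomials have $L^1$ norm at most 2. Their coefficients are bounded: otherwise, rescaling and Fatou's lemma would give a nonzero polynomial $p$ with $\mathbb E|p(Z)|=0$. Passing to convergent subsequences and applying Fatou's lemma proves the first claim.

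For the second claim, every residual has the form $f=f_0+f_1$, where $f_0$ has degree at most $J$ and $f_1=\sum_{j>J}(\sigma/\sqrt K)^jS_j(X)$. These two parts are orthogonal, and
$$\|f_1\|_2^2\ge(\sigma^2/K)^{J+1}\binom K{J+1}\ge\{\sigma^2/(J+1)\}^{J+1}.$$
Bonami's inequality [17, Chapter 9] states that a polynomial of degree $j$ in independent fair signs has $L^4$ norm at most $3^{j/2}$ times its $L^2$ norm. It gives
$$\|f_0\|_4\le3^{J/2}\|f\|_2,\qquad \|f_1\|_4\le\sum_{j>J}\frac{(3\sigma^2)^{j/2}}{\sqrt{j!}}\le C_\sigma^{J+1}\|f_1\|_2.$$
So $\|f\|_4\le C_\sigma^{J+1}\|f\|_2$, after enlarging $C_\sigma$. By Hölder's inequality,
$$\|f\|_1\ge\|f\|_2^3/\|f\|_4^2\ge C_\sigma^{-2(J+1)}\|f_1\|_2.\qquad∎$$

### B.4 Completion of the proofs

*Theorem 1(b).* Take $\varepsilon=1$. The assumption is $n(n/K)^{J+1}\to0$, and it implies $\zeta\to0$. Lemmas 3 and 4 give $\liminf\mathcal R_{n,K}\ge\mathcal E_J(\lambda\rho)/2$. Now let $\lambda\uparrow1$. The constants converge because $\sigma\mapsto e^{\sigma Z-\sigma^2/2}$ is continuous in $L^1$.

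*Theorem 2(a).* For $K\ge n$, take $J=0$, $\lambda=1/2$ and $\varepsilon^2=c_1\min(1,K/n^2)$. Then $\zeta\le Cc_1$. For small $c_1$ and large $n$, the lemmas give
$$\mathcal R_{n,K}\ge c\min(1,\sqrt K/n).$$
Hence $\sqrt n\,\mathcal R_{n,K}$ is unbounded whenever $K/n$ is unbounded.

*Theorem 2(b).* For every $K$ we have $\mathcal R_{n,K}\ge cn^{-1/2}$. This is the usual two-point bound, with equal covariate laws, no deaths, and an independent binary outcome of mean $1/2\pm cn^{-1/2}$ in arm 1. It suffices when $K<n\log n$, because then $t\log t=\{1+o(1)\}\log n$.

For $K\ge n\log n$, take $\lambda=1/2$ and
$$J=\left\lceil\frac{\log n}{\log\{K/(C_0n)\}}\right\rceil.$$
For large $n$ we have $1\le J\le\{1+o(1)\}t+1$ and $\zeta\le3\varepsilon^2$. Choosing a small constant $\varepsilon$ gives
$$\mathcal R_{n,K}\ge c\,\{c/(J+1)\}^{(J+1)/2}.$$
If $t\to\infty$, this is at least $\exp[-\{\frac12+o(1)\}t\log t]$. Along any subsequence on which $t$ is bounded, it is bounded away from zero. ∎

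## Appendix C. Proof of Proposition 1

We adapt the integration by parts argument used for the random energy model [18]. Code the covariates in arm 1 as signs $X_{ik}$. Let $\theta_k$ be the inverse hyperbolic tangent of the sample mean of the $k$th sign in arm 0. The normalized weights satisfy
$$w_i\propto\exp\Big(c_i+\sum_k\theta_kX_{ik}\Big),$$
where the $c_i$ depend only on the covariates in arm 1.

Put $\Theta=\sum_k\theta_k^2$. By Hoeffding's and Chebyshev's inequalities, with probability tending to one,
$$\max_k|\theta_k|=o(1),\qquad \Theta=\{1+o(1)\}\frac Kn,\qquad \max_{i\ne j}\Big|\sum_k\theta_k^2X_{ik}X_{jk}\Big|=o(\Theta).\tag{17}$$
Condition on the covariates in arm 1 and on the $|\theta_k|$, and suppose (17) holds. The signs of the $\theta_k$ remain independent and fair.

Let $b_k=\sum_iw_iX_{ik}$. As a function of $\theta_k$, it is either constant at $\pm1$ or of the form $\tanh(x+\theta_k)$. The logarithm of the derivative of $\tanh$ is 2-Lipschitz. Averaging over the sign of $\theta_k$ therefore gives
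$$\mathbb E(\theta_kb_k)\ge e^{-4|\theta_k|}\,\theta_k^2\,\mathbb E(1-b_k^2).$$
By (17), $\sum_k\theta_k^2b_k^2=\Theta\{\sum_iw_i^2+o(1)\}$. Summing over $k$ and using the sub-Gaussian maximal inequality,
$$\Theta\Big\{1-\mathbb E\sum_iw_i^2-o(1)\Big\}\le\mathbb E\sum_iw_i\sum_k\theta_kX_{ik}\le\mathbb E\max_i\sum_k\theta_kX_{ik}\le\sqrt{2\Theta\log n}.$$
Thus $\mathbb E\sum_iw_i^2\ge1-\sqrt{2n\log n/K}-o(1)$. The outcomes are independent of the weights, so $\mathbb E(\hat\nu_{ipw}-\nu)^2=\frac14\mathbb E\sum_iw_i^2$. ∎
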